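# Relative Degree Determines, up to Logarithms, the Soft-Constraint Relaxation Needed to Avoid Many Weakly Maneuvering Obstacles with Bounded Input

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a soft tracking constraint must be relaxed so that an input-limited uncertain MIMO system can avoid $m$ moving balls forever. The system has at least two outputs, relative degree $r\ge2$ and bounded drift. The balls may overlap and form traps. Their current states are measured, but about their future only a bound on the $r$-th derivative is known. Suppose that the input authority exceeds this bound by a sufficiently large factor, independent of $m$, and that the system starts near its target with no imminent threat. An explicit approximation-free law then avoids balls of radii $\rho_j$ with tracking error of order $(\sum_j\rho_j^{1/r})^r$. No causal controller with fixed input authority improves this by more than a power of $\ln m$. For equal radii $\rho$, the least tolerance is thus $\rho\,m^{r-o(1)}$ in every dimension. For unequal relative degrees, all at least two, the second smallest one determines how many small obstacles can be avoided within a fixed tolerance.

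## 1. Introduction

Safety and performance specifications are commonly written as time-varying constraints. Funnel control [1], prescribed performance control [2] and control barrier functions [3] enforce such constraints without predicting their evolution. When the specifications conflict, the hard (safety) constraints are kept and the soft (performance) constraints are relaxed.

Mehdifar, Bechlioulis and Dimarogonas [4], building on [5,6], give a closed-form law of this kind for uncertain systems of high relative degree. Their guarantee has no actuator limit. It also requires the hard constrained set to stay connected, with a non-degenerate boundary. Among moving obstacles, these properties are outside the designer's control, since obstacles may merge, seal a pocket and then shrink it. The soft constraint must then be given up before the trap closes, possibly while it is still compatible with the hard ones. This raises the question of how much relaxation is needed to keep the hard constraints enforceable.

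The qualitative side of this question belongs to evasion games. Pontryagin and Mishchenko [7] treated one pursuer under linear dynamics. Chernous'ko [8] showed that a faster evader escapes finitely many point pursuers; see also [9–11]. Safety certificates against maneuvering obstacles are developed in [12]. For velocity-controlled players on grids, bounds in terms of the number of pursuers are given in [13,14]. To our knowledge, the order of the required tolerance was not known for any relative degree $r\ge2$, which is the case of force-controlled systems.

**Contributions:** We determine this order up to logarithms, for ball obstacles and plants in normal form with bounded drift.

*(i) Controller design.* Given a sufficiently large constant input authority and a safe start, Theorem 1 enforces all hard constraints with tolerance of order $(\sum_j\rho_j^{1/r})^r$. The input bound is independent of the number of obstacles. No connectedness, separation or obstacle speed limit is assumed.

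*(ii) Fundamental limit.* Theorem 2 shows that every causal controller with bounded input, including one that knows the model, needs this tolerance up to a power of $\ln m$.

*(iii) Unequal relative degrees.* For $2\le r_1\le r_2\le\dots\le r_n$, the number of obstacles of small radius $\rho$ that can be avoided within a fixed tolerance is $\rho^{-1/r_2+o(1)}$. With preview of the obstacle motion, it is at least of order $\rho^{-(n-1)}$ (Proposition 1).

Several tools are borrowed. Counting pursuers at many scales goes back to [13,15,16], and choosing a move by averaging to [17]. The covering and square-function arguments are classical [18]. The principle that a bounded signal is predictable at most times and scales appears in [19,20], and one team of pursuers per capture time is used in [14]. Tracking a planned reference without a model follows [21], with the filtered error of [22].

**Notations:** For $z:\mathbb R_{\ge0}\to\mathbb R^n$, let $z^{[r]}:=\mathrm{col}(z_i^{(r_i)})$. The *jet* $Jz:=(z_i^{(k)})_{k<r_i}\in\mathbb R^N$, $N:=\sum_ir_i$, is always locally absolutely continuous. The *ballistic prediction* made at time $t$ for time $s$ is
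$$\hat z_i(t;s):=\sum_{k<r_i}z_i^{(k)}(t)\frac{(s-t)^k}{k!}.$$
If $|z_i^{(r_i)}|\le M$, Taylor's formula gives, for $t\le t'\le s$,
$$|\hat z_i(t';s)-\hat z_i(t;s)|\le M\big[(s-t)^{r_i}-(s-t')^{r_i}\big].\tag{1}$$
Unless stated otherwise, $c,C,C_1,\dots$ are positive constants depending only on $(r_1,\dots,r_n)$.

## 2. Problem Formulation

Consider the system
$$x^{[r]}=f(t,Jx)+G(t,Jx)u,\qquad \|u\|\le\bar u,\tag{2}$$
where $x,u\in\mathbb R^n$, $n\ge2$ and $2\le r_1\le\dots\le r_n$. For equal $r_i$, this is the class of [4] with exact integrators in the upper equations and an actuator limit.

**Assumption 1.** The maps $f,G$ are unknown, locally Lipschitz in $Jx$ and piecewise continuous in $t$. They satisfy $\|f\|\le\bar f$, $\|G\|\le\bar g$ and $\frac12(G+G^\top)\succeq\lambda I$ for some $\lambda>0$.

Given a target $x_d(t)$ and obstacle centers $o_j(t)$, the hard and soft constraints are, respectively,
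$$\|x-o_j(t)\|>\rho_j\quad(j=1,\dots,m),\qquad\qquad \|x-x_d(t)\|<R_0,\tag{3}$$
with $\rho_j,R_0>0$. Write $y:=x-x_d$ and $q_j:=o_j-x_d$.

**Assumption 2.** Almost everywhere, $\|x_d^{[r]}\|\le\bar a$ and $|q_{j,i}^{(r_i)}|\le1$. The current jets of $x$, $x_d$ and all $o_j$ are measured.

The bound $1$ fixes the unit of length. The obstacles may otherwise move arbitrarily and pass through one another.

**Assumption 3.** Either $r_1=r_n$, or $\rho_j\le1$ for all $j$.

Define the weights, their total, and the set of most agile axes by
$$w_j:=\rho_j^{1/r_2},\qquad W:=\sum_jw_j,\qquad \mathbb A:=\{i: r_i\le r_2\}.$$
For a set $B$ of obstacles, $w(B)$ is its total weight.

The next two assumptions are needed only for the controller. They involve a small constant $\delta>0$, fixed in Section 3, that depends only on the relative degrees.

**Assumption 4.** $\lambda\bar u>\bar f+\bar a+7\sqrt n/\delta$.

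**Assumption 5.** Initially, $|y_i^{(k)}(0)|\le W^{r_i-k}$ for all $i$ and $k<r_i$. Moreover, for every $j$ and $s\in[0,W]$, some $i\in\mathbb A$ satisfies $|\hat y_i(0;s)-\hat q_{j,i}(0;s)|>7W^{r_i}/\delta$.

Thus the system starts near the target, and no obstacle is on an imminent collision course.

A tolerance $R$ is *enforceable* from a given initial condition if some causal controller with $\|u\|\le\bar u$ maintains the hard constraints and $\|y(t)\|\le R$ for all $t\ge0$, under every obstacle motion allowed by Assumption 2. Let $R^*$ be the infimum of the enforceable tolerances.

**Objective:** Determine $R^*$. Design a law that attains it without approximating $f$ or $G$, and that recovers the nominal soft constraint once the obstacles no longer threaten.

## 3. Main Results

We first introduce a conflict indicator and then design the controller. Theorems 1 and 2 give its guarantees and the matching limit.

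### 3.1. Threat Times and Load

The design uses a small constant $\kappa$ with $1/\kappa\in\mathbb N$, depending only on the relative degrees. With $C_2$ from Lemma 2 in Appendix A, set
$$\gamma:=144C_2\kappa,\qquad\delta:=(\kappa/13)^{r_2},\qquad T:=W/(\gamma\kappa).$$
Let $\Lambda$ be the least integer for which $h:=2^{-\Lambda}T\le\frac1{16}\min_jw_j$.

The controller generates a reference $\xi$ for $\delta y$, with $J\xi(0)=\delta Jy(0)$. Put $g_j:=\xi-\delta q_j$. The *threat time* of obstacle $j$ is
$$\tau_j(t):=\min\big\{D\ge0:\ \exists s\in[t,t+D]\ \ \forall i\in\mathbb A,\ \ |\hat g_{j,i}(t;s)|\le7D^{r_i}\big\}.\tag{4}$$
The *load* at time scale $D$ is
$$L(t,D):=w(\{j:\tau_j(t)\le D\}).$$
A scale $D>0$ is *heavy* at time $t$ if $L(t,D)\ge D$. Assumption 5 gives $\tau_j(0)>W$ for all $j$, so no scale is heavy at $t=0$.

### 3.2. Controller Design

The reference is produced by layers $\ell=0,\dots,\Lambda$. Each layer divides time into half-open intervals called *steps*.

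**Step 1 (patrol).** The steps of layer $0$ are the *blocks* $[kT,(k+1)T)$. Block $0$ is *on*, and block $k+1$ is on if and only if $\min_j\tau_j(kT)\le3T$.

Divide each on-block into $2^{r_1}$ equal parts, numbered from $0$. Let $b_1=4$ on the parts whose number has even binary digit sum, and $b_1=-4$ on the others. Set $b_1=0$ on the remaining blocks, and $b_i\equiv0$ for $i\ge2$.

Layer $0$ is always *active*. Its *plan* solves $\zeta_0^{[r]}=b$, $J\zeta_0(0)=0$, and its *maneuver* is $p_0=0$. This Prouhet–Thue–Morse sign pattern annihilates polynomials of degree below $r_1$. Hence $J\zeta_0(kT)=0$ for all $k$, and $|\zeta_{0,i}|\le4T^{r_i}$.

**Step 2 (dynamic time scales).** For $\ell\ge1$, let the *horizon* $H_\ell(t)$ be $\kappa$ times the length of the current step of layer $\ell-1$. The first step of layer $\ell$ has length $h$. At the start $t$ of a step of length $d$, the layer tests whether some $D\in[d,H_\ell(t)]$ is heavy. Its next step has length
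$$d'=\begin{cases}2d&\text{if the test is positive,}\\ \max\{d/2,h\}&\text{otherwise.}\end{cases}\tag{5}$$
A step is *active* if $d>h$ and *idle* otherwise. By induction on $\ell$, all these steps have length at most $2\kappa T$.

**Step 3 (maneuvers).** When layer $\ell\ge1$ passes from idle to active, its plan $\zeta_\ell$ is initialized with the jet of $\xi$. On an active step $I=[t,t+d)$ it obeys $\zeta_\ell^{[r]}=b+p_\ell$, where the constant maneuver $p_\ell$ belongs to
$$\mathcal P:=\{p\in\mathbb R^n:\ p_1,p_2\in\kappa^2\mathbb Z\cap[-1,1],\ \ p_i=0\text{ for }i\ge3\}.$$

Let $\zeta^p$ continue the plan from time $t$ with maneuver $p$. Let $\zeta^{p,p'}$ use $p$ until $t+d$ and $p'$ afterwards. Since $b$ is known one block ahead, both are known up to time $t+5d$. Define the sets of *blockers*
$$B(p):=\{j:\exists s\in[t,t+2d]\ \forall i\in\mathbb A,\ |\zeta^p_i(s)-\delta\hat q_{j,i}(t;s)|\le16(\kappa d)^{r_i}\},$$
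$$B'(p,p'):=\{j:\exists s\in[t+d,t+d+2d']\ \forall i\in\mathbb A,\ |\zeta^{p,p'}_i(s)-\delta\hat q_{j,i}(t;s)|\le17(\kappa d')^{r_i}\}.$$
Let $\mathbb E$ denote the uniform average over $\mathcal P$. Select the first $p_\ell$, in a fixed ordering, such that
$$w(B(p_\ell))\le3\,\mathbb E_p\,w(B(p)),\qquad \mathbb E_{p'}w(B'(p_\ell,p'))\le3\,\mathbb E_{p,p'}w(B'(p,p')).\tag{6}$$
It exists by Markov's inequality. Write $B_I:=B(p_\ell)$. For a block $I$, let $B_I$ contain all obstacles.

**Step 4 (reference).** An active layer with current step length $d$ has the normalized error $E_\ell\in\mathbb R^N$, with entries
$$E_{\ell,i,k}:=(\xi_i-\zeta_{\ell,i})^{(k)}/(\kappa d)^{r_i-k},\qquad k<r_i.$$
Let $(KE)_i:=-\sum_{k<r_i}\binom{r_i}{k}E_{i,k}$. The active layer $\ell$ of largest index is *in command*, and all other active layers are *overridden*. Set
$$\xi^{[r]}=b+p_\ell+\mathrm{sat}(KE_\ell),\tag{7}$$
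where $\mathrm{sat}$ clips each entry to $[-1,1]$.

**Step 5 (input).** Let $e:=y-\xi/\delta$ and $\sigma_i:=(\frac{d}{dt}+1)^{r_i-1}e_i$. The control input is
$$u=-\bar u\,\sigma/\vartheta,\tag{8}$$
where $0<\sqrt n\,\vartheta\le\min\{3^{-r_n},\,R_0/2,\,\min_j\rho_j,\,\min_iW^{r_i}\}$.

***Design Philosophy:*** Evasion is needed on many time scales, and adding the corresponding maneuvers could exceed any fixed input bound. In (7), a faster maneuver therefore replaces the slower one. This works if the replacement is brief.

On a step of length $d$, the relevant obstacles have weight $O(d)$. Because $r_1\ge2$, each of them blocks only a fraction $O(\kappa^2)$ of the maneuvers, so weight $O(\kappa^2d)$ is left to the faster layers. The patrol prevents an obstacle from lingering, so these layers act for a time $O(\kappa^2d)$. This is short compared with the time constant $\kappa d$ of the feedback in (7).

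### 3.3. Stability Analysis

**Theorem 1.** *Let Assumptions 1–5 hold, with $\kappa$ sufficiently small in terms of $(r_1,\dots,r_n)$. For every admissible obstacle motion, the closed loop (2), (8) has a solution for all $t\ge0$, and:*

*(i) $\|u(t)\|\le\bar u$, and all hard constraints hold for all $t\ge0$;*

*(ii) $Jy$ is bounded, and $|y_i(t)|\le CW^{r_i}$ for all $i$ and $t\ge0$;*

*(iii) if $\min_j\tau_j(t)>3T$ from some time on, the soft constraint in (3) holds after a finite time.*

*Proof.* See Appendix B. ∎

**Remark 1.** The input (8) is continuous in time, but the reference generator makes sampled decisions. Unlike the law of [4], it uses derivatives of the obstacle positions. There are $O(1+\ln(W/\min_jw_j))$ layers, and each maneuver decision compares a fixed number of candidates with the $m$ obstacles. The constants, including the authority in Assumption 4, are large and have not been optimized.

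### 3.4. A Limit for All Causal Controllers

**Theorem 2.** *Let Assumptions 1–3 hold and put $V:=\max\{1,\bar f+\bar g\bar u+\bar a\}$. There are constants $C_*$ and $\beta\le CV^2$, depending only on $V$ and the relative degrees, with the following property. If*
$$W\ge C_*\,\max_iR^{1/r_i}\,\ln^\beta(m+2),\tag{9}$$
*then $R$ is not enforceable from any initial condition, even if $f$ and $G$ are known.*

*Proof.* See Appendix C. ∎

**Corollary 1.** *Let Assumptions 1–5 hold. In this statement, constants may also depend on $V$.*

*(a) If $r_i=r$ for all $i$, then*
$$\frac{c}{\ln^{r\beta}(m+2)}\Big(\sum_j\rho_j^{1/r}\Big)^r\le R^*\le C\Big(\sum_j\rho_j^{1/r}\Big)^r.$$

*(b) Fix $R>0$ and let all radii equal $\rho\le1/2$. With constants depending also on $R$, the tolerance $R$ is enforceable if $m\le c\rho^{-1/r_2}$. It is not enforceable if $m\ge C\rho^{-1/r_2}\ln^\beta(1/\rho)$.*

*Proof.* Theorem 1 enforces the tolerance $C\max_iW^{r_i}$, and Theorem 2 excludes every $R$ satisfying (9). This gives (a). For (b), substitute $W=m\rho^{1/r_2}$. ∎

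The next result shows that this limit comes from not knowing the future. Far larger crowds still leave room for a safe trajectory.

**Proposition 1.** *Let Assumption 2 hold, with $\rho_j\le1$ and $\sum_j\rho_j^{n-1}\le c$ for a sufficiently small $c$. Suppose that no obstacle meets the closed unit ball around the target during $[0,1]$. Then there is a trajectory $y$ with $Jy(0)=0$, $\|y\|\le1$, $|y_i^{(r_i)}|\le1$ and $\|y-q_j\|>\rho_j$ at all times. Two time units of preview suffice to generate it.*

*Proof.* See Appendix D. ∎

## 4. Illustrative Examples

The following examples are consequences of the results above, under their assumptions. No simulations are reported.

**Example 1.** Consider a planar force-controlled robot, so that $n=r=2$, among $m$ discs of radius $\rho$. The discs placed side by side span only $2m\rho$, yet the robot needs a tolerance of $\rho\,m^{2-o(1)}$. Allowing it to fly in three dimensions does not change this exponent.

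For $R=1$, about $\rho^{-1/2}$ discs, up to logarithms, defeat every causal controller. For small $\rho$, they cover a vanishing fraction of the soft set. The hard and soft constraints are therefore compatible at every instant.

**Example 2.** The position of a quadrotor linearized at hover has relative degrees $(2,4,4)$. Among sufficiently weaker vehicles of the same type, it can keep a clearance $m^{-4+o(1)}$ within a fixed tolerance. Its single agile axis does not improve the exponent. With relative degrees $(2,2,4)$ for all vehicles, the clearance becomes $m^{-2+o(1)}$.

## 5. Conclusions

For input-limited systems with relative degrees at least two, we determined up to logarithms when many maneuvering balls can be avoided within a given tolerance. The answer is governed by $\sum_j\rho_j^{1/r_2}$, and its exponent does not depend on the dimension. An approximation-free law attains it under a constant input advantage and a safe start. Open questions include the logarithmic gap, the exponent under a small input advantage, and hard constraints of more general shape.

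## Appendix A. Auxiliary Lemmas

In Appendix A and in Phase I of Appendix B, the constants $c,C,C_1,C_2$ do not depend on $\kappa$. We take $\kappa$ small enough that $\kappa,\gamma\le1/64$, and reduce it further where indicated.

Steps 1–4 define $\xi$ for all time, whatever the obstacles do. By (7),
$$|\xi_i^{(r_i)}|\le6,\qquad|g_{j,i}^{(r_i)}|\le7.$$
On each part of an on-block, $g_{j,1}^{(r_1)}$ has constant sign and magnitude at least $4-2-\delta\ge1$.

**Lemma 1.** *(a) For $t\le t'$, we have $\tau_j(t)\le\tau_j(t')+t'-t$. Hence $L(t',D)\le L(t,D+t'-t)$.*

*(b) There are sets $Z_j$ of times, with at most $C$ points in each block, such that $\tau_j(t)\le D\le\kappa T$ implies $\mathrm{dist}(t,Z_j)\le C_1D$. We may take $C_1\ge5$.*

*Proof.* (a) Let $s$ be a witness in (4) for $D'=\tau_j(t')$, and put $D=D'+t'-t$. The bracket in (1) increases with $s$, so it is at most $D^{r_i}-D'^{r_i}$. Thus $|\hat g_{j,i}(t;s)|\le7D^{r_i}$ for $i\in\mathbb A$.

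(b) Let $g=g_{j,1}$. Let $Z_j$ consist of the endpoints of the parts of on-blocks, together with the zeros of $g,\dots,g^{(r_1-1)}$ in those parts. By Rolle's theorem, $g^{(k)}$ has at most $r_1-k$ zeros in each part.

Between consecutive points of $Z_j$ in an on-block, each $|g^{(k)}|$ with $k<r_1$ is monotone. Let $\Delta=\mathrm{dist}(s,Z_j)$. Integrate $|g^{(k+1)}|$ over the interval of length $\Delta/2$ next to $s$, on the side where $|g^{(k)}|$ is smaller. Downward induction from $|g^{(r_1)}|\ge1$ gives
$$|g^{(k)}(s)|\ge c\,\mathrm{dist}(s,Z_j)^{r_1-k}.$$

Now let $\tau_j(t)\le D\le\kappa T$. By (a), the block containing $t$ is on. By (1) and (4), some $s\in[t,t+D]$ has $|g(s)|\le14D^{r_1}$. Either $[t,s]$ meets $Z_j$, or the last display applies to $s$ with $k=0$. Both cases give the claim. ∎

**Lemma 2.** *There is $C_2$ such that, for all small $\kappa$, every active step of a layer $\ell\ge1$, and all $j$ and $p'$, the fraction of $p\in\mathcal P$ with $j\in B'(p,p')$ is at most $C_2\kappa^2$.*

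*Proof.* For $i=1,2$ and $s\in[t+d,t+d+2d']$, write
$$\zeta_i^{p,p'}(s)-\delta\hat q_{j,i}(t;s)=Q_i(s)+p_i\varphi_i(s),$$
where
$$\varphi_i(s):=\frac{(s-t)^{r_i}-(s-t-d)^{r_i}}{r_i!}\ge\frac{d^{r_i}}{r_i!}.$$
The function $Q_i$ is independent of $p$. It is piecewise polynomial of degree at most $r_i$, with at most $C$ pieces.

Suppose that $j\in B'(p,p')$. Since $d'\le2d$ and $r_1,r_2\ge2$, the point $(p_1,p_2)$ lies within $C\kappa^2\le1$ of the curve $s\mapsto-(Q_1/\varphi_1,Q_2/\varphi_2)$.

This curve splits into at most $C$ arcs on which both coordinates are monotone. Each arc meets $[-2,2]^2$ in a subarc of length at most $8$. Hence at most $C\kappa^{-2}$ points of $\mathcal P$ are that close to the curve, whereas $|\mathcal P|\ge\kappa^{-4}$. ∎

**Lemma 3.** *Let $t$ lie in a step of length $d$ of a layer $\ell\ge1$. If $D\ge0$ and $D+3d\le H_\ell(t)/2$, then $L(t,D)<D+3d$.*

*Proof.* Let $t'$ be the start of the last earlier step whose test was negative, or $t'=0$ if the current step is the first. The test at time $0$ is negative, so $t'$ exists.

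All intervening tests were positive. By (5), the step starting at $t'$ therefore has length at most $2d$, and $t-t'\le3d$.

Consecutive steps of layer $\ell-1$ have length ratio in $[1/2,2]$, and $3d\le H_\ell(t)/2$. So $t'$ lies in the same step of that layer as $t$, or in the preceding one. Hence $H_\ell(t')\ge H_\ell(t)/2$.

The scale $D+3d$ was thus tested at $t'$ and was not heavy. Lemma 1(a) gives $L(t,D)\le L(t',D+3d)<D+3d$. ∎

## Appendix B. Proof of Theorem 1

The proof has three phases. Phase I shows that $\xi$ follows every active plan closely. Phase II shows that $\xi$ avoids the obstacles. Phase III transfers these properties to the plant.

In the normalized time $t/(\kappa d)$, the error $E_\ell$ obeys integrator chains with input $(\xi-\zeta_\ell)^{[r]}$. The feedback $K$ places all their poles at $-1$. Choose a quadratic Lyapunov norm $|\cdot|_*$ for this feedback, scaled so that $|E|_*\le1$ implies $\|E\|_\infty\le1$ and $\|KE\|_\infty\le1$.

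While $|E_\ell|_*\le1$, its derivative in normalized time satisfies
$$|E_\ell|_*'\le-c|E_\ell|_*\ \ \text{in command},\qquad |E_\ell|_*'\le C\ \ \text{when overridden}.\tag{10}$$
The second bound holds because each entry of $(\xi-\zeta_\ell)^{[r]}$ has magnitude at most $3$.

**Phase I.** We claim that every active step $I$, of length $d$ and in any layer $\ell\ge0$, satisfies:

* **(P1)** $|E_\ell|_*\le1/2$ at the start of $I$, and $|E_\ell|_*\le1$ on $I$.
* **(P2)** $w(B_I)\le\gamma\kappa d$. If $\ell\ge1$, also $\mathbb E_{p'}w(B'(p_\ell,p'))\le\gamma\kappa d'/3$.

All steps start at multiples of $h$, and we use induction over these times. At time $0$ only layer $0$ is active. Assumption 5 gives $\|E_0(0)\|_\infty\le\gamma$, and $W=\gamma\kappa T$. So the claim holds at time $0$ for small $\kappa$.

Assume the claim up to time $\bar t$, including the steps that start at $\bar t$. We extend it to $\bar t+h$ in five parts.

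*(a) Only blockers come close.* Let $I=[t,t+d)$ be an active step of layer $\ell\ge1$. Suppose that $\tau_j(t')\le\kappa d$ for some $t'\in I$ with $t'\le\bar t$, and let $s$ be a witness in (4). With $p=p_\ell$,
$$\begin{aligned}\zeta^p(s)-\delta\hat q_j(t;s)={}&[\zeta^p(s)-\hat\zeta_\ell(t';s)]+[\hat\zeta_\ell(t';s)-\hat\xi(t';s)]\\&+\hat g_j(t';s)+\delta[\hat q_j(t';s)-\hat q_j(t;s)].\end{aligned}$$
For $i\in\mathbb A$, the four terms are bounded by $5$, $3$, $7$ and $1$ times $(\kappa d)^{r_i}$. These bounds follow from (1), (P1), (4) and the choice of $\delta$, respectively.

Hence $j\in B_I$. For a block this holds by definition. By (P2), whenever layer $\ell\ge0$ is active at a time $t'\le\bar t$,
$$L(t',H_{\ell+1}(t'))\le\gamma H_{\ell+1}(t').\tag{11}$$

*(b) Active layers are nested.* Consider an active step of layer $\ell\ge1$, of length $d$, that starts by time $\bar t+h$. Let $t'\le\bar t$ be the start of the last earlier step with a positive test, and let $D$ be a heavy scale found there.

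A positive test requires $H_\ell(t')\ge h$, so layer $\ell-1$ was active at $t'$. Then (11) gives $D\le L(t',D)\le\gamma H_\ell(t')$. After $t'$, the step length doubled once and then only halved. Therefore
$$\text{the step lies in }[t',t'+5D],\qquad d\le2D.\tag{12}$$

Since $5D\le5\gamma H_\ell(t')$, every time $t$ in the step lies in the same step of layer $\ell-1$ as $t'$, or in the next one. Thus
$$d\le4\gamma H_\ell(t).\tag{13}$$
In particular $H_\ell(t)>h$, so layer $\ell-1$ is active at $t$. A layer is therefore overridden only while the next layer is active.

*(c) Overrides are brief.* Let $I$ be an active step of layer $\ell$, of length $d$, and let $I^-$ be its predecessor. Put $B_{I^-}=\emptyset$ if $I^-$ is idle or absent.

By (b), each overridden time in $I\cap[0,\bar t+h]$ lies in an interval $U=[t'-C_1D,t'+C_1D]$, where
$$t'\in I^-\cup I,\qquad t'\le\bar t,\qquad L(t',D)\ge D,\qquad D\le\gamma H_{\ell+1}(t').$$
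By (a), all obstacles counted in $L(t',D)$ belong to $B_{I^-}\cup B_I$.

For each $j\in B_{I^-}\cup B_I$, place a mass $w_j$ at every point of $Z_j$ within distance $T$ of $I^-\cup I$. By (P2) and Lemma 1(b), the resulting measure $\nu$ has total mass at most $C\gamma\kappa d$. For small $\kappa$ we have $C_1D\le T$, so Lemma 1(b) also gives
$$\nu(U)\ge D=|U|/(2C_1).$$

A finite family of intervals has a subfamily with the same union that covers no point more than twice. The overridden time is therefore at most $4C_1\nu(\mathbb R)\le C\gamma\kappa d$. In normalized time, it is at most $C\gamma$.

*(d) Property (P1).* By (10) and (c), we have $|E_\ell|_*\le\frac12+C\gamma<1$ on $I\cap[0,\bar t+h]$.

A full step has normalized length $1/\kappa$. At its end, therefore,
$$|E_\ell|_*\le\tfrac12e^{-c(1/\kappa-C\gamma)}+C\gamma.$$
Changing $d$ by a factor of at most two multiplies this norm by at most $C$. Since $\gamma=144C_2\kappa$, the result is at most $1/2$ for small $\kappa$. A newly initialized plan has zero error. This proves (P1) up to $\bar t+h$.

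*(e) Property (P2).* For blocks, (P2) follows from $W=\gamma\kappa T$. Consider an active step of layer $\ell\ge1$ starting at $t=\bar t+h$.

Let $j$ belong to some $B(p)$ or $B'(p,p')$, with witness $s\le t+5d$. For $i\in\mathbb A$:

* by (P1), the predictions $\hat\xi_i(t;s)$ and $\hat\zeta_{\ell,i}(t;s)$ differ by at most $(5d)^{r_i}$;
* by (1), the continued plan differs from $\hat\zeta_{\ell,i}(t;s)$ by at most $5(5d)^{r_i}$;
* the tolerance in the definition of a blocker is at most $(5d)^{r_i}$.

Hence $\tau_j(t)\le5d$. By (13) and Lemma 3, all such obstacles together have weight at most $L(t,5d)<8d$. Lemma 2, (6) and $d\le2d'$ give
$$\mathbb E_{p'}w(B'(p_\ell,p'))\le3C_2\kappa^2\cdot8d\le\gamma\kappa d'/3.$$

It remains to bound $w(B_I)$. If the preceding step was idle, then $d=2h$ and $8d\le\min_jw_j$. In that case there are no blockers.

Otherwise, compare the predictions of $\delta q_{j,i}$ made at the starts of the two steps. By (1), they differ by at most $\delta(4d)^{r_i}\le(\kappa d)^{r_i}$ on $[t,t+2d]$. So the current set $B(p)$ is contained in the preceding step's set $B'$, evaluated at its selected maneuver and at $p$. By (P2) for that step, $\mathbb E_pw(B(p))\le\gamma\kappa d/3$. Then (6) gives $w(B_I)\le\gamma\kappa d$.

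This completes the induction. In particular, (11)–(13) hold for all time.

**Phase II.** By (13), an active step of layer $\ell$ has length at most $2^{-\ell}T$. Hence layer $\Lambda$ is always idle.

Fix $t$ and $j$. Let $D:=\tau_j(t)$, and let $\ell^*$ be the first idle layer at time $t$. We show that
$$D>\kappa w_j/13.\tag{14}$$
If $D>H_1(t)/4$, this follows from $H_1(t)/4=\kappa T/4\ge W$. Otherwise, let $\ell\le\ell^*$ be the largest index with $D\le H_\ell(t)/4$, and let $d$ be the current step length of layer $\ell$.

*Case $\ell<\ell^*$.* By (13), $3d\le H_\ell(t)/4$, so Lemma 3 gives $w_j<D+3d$. Maximality of $\ell$ gives $D>\kappa d/4$. Hence $w_j<13D/\kappa$.

*Case $\ell=\ell^*$.* Here $d=h$. By (11), $16h\le w_j\le\gamma H_\ell(t)$, so Lemma 3 applies again. It gives $w_j<D+3h$, and hence $D>w_j/2$.

This proves (14). Taking $s=t$ in (4), we find $i\in\mathbb A$ with
$$|g_{j,i}(t)|>7(\kappa w_j/13)^{r_i}\ge7\delta\rho_j,$$
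where the last inequality uses Assumption 3. Together with (P1) for layer $0$, this gives
$$\|\xi/\delta-q_j\|>7\rho_j,\qquad|\xi_i|\le5T^{r_i},\tag{15}$$
and $J\xi$ is bounded.

**Phase III.** The error $e$ has zero initial jet, and $e_i$ is obtained from $\sigma_i$ through $r_i-1$ unit first-order filters. While $\|\sigma\|\le\vartheta$, we therefore have $|e_i^{(k)}|\le2^k\vartheta$ for $k<r_i$. It follows that $|\dot\sigma_i-e_i^{(r_i)}|\le3^{r_n}\vartheta\le1$. Hence
$$\sigma^\top\dot\sigma\le-\lambda\bar u\|\sigma\|^2/\vartheta+\big(\bar f+\bar a+7\sqrt n/\delta\big)\|\sigma\|.$$

By Assumption 4, the right-hand side is negative when $\|\sigma\|$ is near $\vartheta$. So $\|\sigma\|<\vartheta$ throughout. Thus $\|u\|\le\bar u$, the jet $Jy$ is bounded, and the solution exists for all time. Since $\|e\|\le\sqrt n\,\vartheta$, (15) gives (i) and (ii).

Under the hypothesis of (iii), all later tests are negative and all later blocks are off. Eventually $\zeta_0=0$ and layer $0$ is in command. By (10), $\xi\to0$ exponentially. Since $\|e\|\le R_0/2$, (iii) follows. ∎

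## Appendix C. Proof of Theorem 2

Suppose that a controller enforces $R$, and put $\Theta:=\max_iR^{1/r_i}$. Along every run,
$$|y_i|\le\Theta^{r_i},\qquad |y_i^{(r_i)}|\le V.$$
Taylor's formula on intervals of length $\Theta$ and equivalence of norms on polynomials then give
$$|y_i^{(k)}|\le CV\Theta^{r_i-k},\qquad k<r_i.\tag{16}$$

In Phases I–III we use only obstacles of radius at least $w^{r_2}$, for a fixed $w<\Theta$. If the relative degrees are unequal, we also require $w\le1$. Let $d_l:=2^{-l}\Theta$. Let $M$ be the least integer with
$$\varepsilon:=d_M\le w/(\sqrt nC_3V),$$
where $C_3\ge1$ is the constant in (18).

**Phase I (forecasts).** Fix a time $t^*\ge2\Theta$. Index the entries of a jet by $(i,k)$, where $k$ now refers to the derivative of order $r_i-1-k$. Let $X(t)$ be the jet at $t^*$ of the prediction $\hat y(t;\cdot)$. Define
$$\mu_{l,i,k}(t^*):=d_l^{-k-1}\int_{d_l}^{2d_l}\frac{s^k}{k!}\,y_i^{(r_i)}(t^*-s)\,ds,$$
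and the diagonal matrices $\Delta_l:=\mathrm{diag}(d_l^{k+1})$ and $S:=\mathrm{diag}(1/(2^{k+1}-1))$. Taylor's formula gives
$$X(t^*-d_l)-X(t^*-d_{l-1})=\Delta_l\mu_l.$$

The *forecast* $F_l:=X(t^*-d_l)+S\Delta_l\mu_l$ is known at time $t^*-d_l$. Set $F_{-1}:=0$ and $v_l:=\Delta_l^{-1}(F_l-F_{l-1})$. Since $S\Delta_{l-1}=(I+S)\Delta_l$,
$$v_l=(I+S)(\mu_l-\mu_{l-1}),\qquad l\ge1.\tag{17}$$
Moreover $\|\mu_l\|\le CV$, and (16) gives $\|v_0\|\le CV$.

Let $\Pi$ be the polynomial trajectory with $\Pi^{[r]}=0$ and jet $F_M$ at $t^*$. By (1) and the bound on $\mu_M$,
$$|y_i(t)-\Pi_i(t)|\le C_3V\varepsilon^{r_i}\qquad\text{for }|t-t^*|\le\varepsilon/2.\tag{18}$$

**Phase II (some time is predictable).** Let $t_0\ge2\Theta$. We claim that, for every run, some $t^*\in\{t_0,t_0+\varepsilon,\dots,t_0+\Theta\}$ satisfies
$$\sum_{l=0}^M\|v_l\|^2\le C_4V^2.\tag{19}$$

Let $a$ equal $y_i^{(r_i)}$ on $[t_0-2\Theta,t_0+\Theta]$ and zero elsewhere. Let $\chi(s):=(s^k/k!)\mathbf 1_{[1,2]}(s)$. On $[t_0,t_0+\Theta]$, the function $\mu_{l,i,k}$ is the convolution of $a$ with $d_l^{-1}\chi(\cdot/d_l)$.

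Since $\chi$ has compact support and bounded variation, its Fourier transform satisfies
$$|\mathcal F\chi(\omega)-\mathcal F\chi(2\omega)|\le C\min\{|\omega|,|\omega|^{-1}\}.$$
The squares of these bounds, summed over the dyadic dilates of $\omega$, are uniformly bounded. Plancherel's theorem therefore gives
$$\int_{t_0}^{t_0+\Theta}\sum_{l=1}^M\|\mu_l(t)-\mu_{l-1}(t)\|^2\,dt\le CV^2\Theta.$$

Hence the integrand is at most $CV^2$ at some $t$. Moving $t$ to the nearest grid point changes $\mu_l$ by at most $CV\varepsilon/d_l$. The squares of these changes sum to at most $CV^2$. With (17), this proves (19).

**Phase III (the obstacles' strategy).** The monomials $s^k$ are linearly independent on $[1/2,1]$. So there is $\eta>0$, depending only on the relative degrees, with the following property. During $[t^*-d_l,t^*-d_l/2]$, an admissible obstacle can change the jet of its own ballistic prediction at $t^*$ by $\Delta_lv$, for any $v$ with $\|v\|_\infty\le\eta$.

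A *label* consists of a grid time $t^*$ and vectors $\tilde v_0,\dots,\tilde v_M\in\eta\mathbb Z^N$ with $\sum_l\|\tilde v_l\|^2\le C_4V^2$. Put $\beta_0:=\lceil C_4V^2/\eta^2\rceil$. An integer vector of squared norm at most $\beta_0$ is a sum of at most $\beta_0$ signed unit vectors. The number of labels is therefore at most
$$(2^M+1)\big(2N(M+1)+1\big)^{\beta_0}\le C_V\,\frac\Theta w\,\ln^{\beta_0}\Big(2+\frac\Theta w\Big),\tag{20}$$
where $C_V$ also depends on $V$.

Assign one obstacle to each label. It moves as follows.

1. By time $t^*-\Theta$, it makes its predicted jet at $t^*$ equal to $\sum_l\Delta_l\tilde v_l$, plus an extra velocity $\alpha:=4C_3V\varepsilon^{r_1-1}$ along the first axis. Velocity is part of the jet because $r_1\ge2$.
2. At time $t^*-d_l$, for $l=0,\dots,M$, it computes $v_l$. If $\|v_l-\tilde v_l\|_\infty\le\eta$, it adds $\Delta_l(v_l-\tilde v_l)$ to its predicted jet by time $t^*-d_l/2$. Otherwise it coasts.
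3. It coasts from time $t^*-\varepsilon/2$ on.

The first item is feasible from any initial condition if $t_0$ is large. Indeed, an integrator chain with bounded input can be steered to the zero jet, held there, and then steered to any prescribed jet.

Each decision uses only the past of $y$. Against a causal controller, these rules therefore define an admissible obstacle motion, interval by interval.

For the resulting run, take $t^*$ satisfying (19). Round the entries of its vectors $v_l$ toward zero in $\eta\mathbb Z$. This gives a label whose obstacle makes every correction. For $|t-t^*|\le\varepsilon/2$, that obstacle has
$$q_{j,1}(t)=\Pi_1(t)+\alpha(t-t^*),\qquad q_{j,i}(t)=\Pi_i(t)\quad(i\ge2).$$

By (18), $q_{j,1}-y_1$ changes sign on this interval. At a zero, (18) also gives
$$|q_{j,i}-y_i|\le w^{r_i}/\sqrt n\le w^{r_2}/\sqrt n\qquad(i\ge2).$$
A hard constraint is violated. Thus $R$ is not enforceable if the number of obstacles of weight at least $w$ reaches the bound (20).

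**Phase IV (arbitrary radii).** If some $w_j\ge\Theta$, then $\rho_j\ge R$. That obstacle causes a violation by parking at the target. Assume therefore that all $w_j<\Theta$. By (9), we may also assume $W\ge\Theta$.

The obstacles with $w_j<W/(2m)$ carry at most half of the total weight. The others fall into at most $\log_2(4m)$ classes $w_j\in[w,2w)$ with $\Theta/w\le2m$. One class therefore contains at least
$$\frac{W}{4w\log_2(4m)}$$
obstacles. Its value $w$ is admissible above by Assumption 3. Under (9), with $\beta:=\beta_0+1$ and $C_*$ large, this number exceeds (20). This is a contradiction. ∎

## Appendix D. Proof of Proposition 1

Let $\phi:[0,1]\to[0,1]$ be smooth and increasing, with $\phi(0)=0$, $\phi(1)=1$, and all derivatives zero at both ends. Set
$$y(k+s)=(1-\phi(s))z_k+\phi(s)z_{k+1},\qquad z_k\in\mathcal Q:=[-c_0,c_0]^n.$$
For small $c_0$, the required bounds on $y$ and $y^{[r]}$ hold.

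Fix $k$ and draw $(z_k,z_{k+1})$ uniformly from $\mathcal Q^2$. A collision with obstacle $j$ at a time with $\phi(s)\ge1/2$ places $z_{k+1}$ within $2\rho_j$ of
$$\Gamma(s):=\big(q_j(k+s)-(1-\phi(s))z_k\big)/\phi(s).$$
Each component of $q_j(k+s)-\hat q_j(k;k+s)$, and its derivative, is bounded by $1$. A collision therefore requires the polynomial curve $\hat q_j(k;k+s)$ to lie in $[-3,3]^n$.

The times with this property and with $\phi\ge1/2$ form at most $C$ intervals. On them, the polynomial curve has total length at most $C$, and hence so does $\Gamma$. The probability of such a collision is thus at most $C\rho_j^{n-1}$. The case $\phi\le1/2$ is symmetric. For small $c$, a random pair is unsafe with probability at most $1/10$.

Call $z\in\mathcal Q$ *good at step $k$* if at most one third of its successors, by volume, are unsafe. By Markov's inequality, at least $7/10$ of $\mathcal Q$ is good at each step.

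The point $z_0=0$ is good at step $0$ by hypothesis. Since $2/3+7/10>1$, every good $z_k$ has a safe successor that is good at step $k+1$. Choosing it requires the obstacle motion only up to time $k+2$. ∎
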